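# Domain Consistency Without Domain Labels: Per-Domain Contamination Control for Hidden Taxonomies and the Corpus Size It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing certificates against wrong-domain retrieval need a fixed taxonomy and labeled data, so they do not apply when domains are hidden or disputed. We give per-domain guarantees for retrievers that never see a domain label. Our first rule adds one offline bias per document and one abstention slot to softmax retrieval. If the query is exchangeable with the indexed documents, its expected contamination on every domain is at most $1-(1-\rho)(1-\pi)$, at every corpus size and in every dimension. Here $\rho$ and $\pi$ are the misrouting rate and impurity of any router that reads a Gaussian-perturbed embedding, and this router need only exist.

We then determine the cost of working without labels in the same model. Suppose embeddings have norm at most one, and a domain of share $p$ lies in a cap separated from all other items by a gap $\Delta$. Counting abstention as failure, a second, computationally heavier rule has failure rate at most $11n^{-\Delta^2}/p$ on that domain with $n$ documents. When $1/\Delta^2\ge2$ is an integer, the exponent is optimal. For a fixed small failure budget, order $p^{-1/\Delta^2}$ documents are then necessary and sufficient in the worst case. The first rule also attains this corpus size.

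## 1 Introduction

A retriever over a mixed corpus can return documents that resemble the query but come from the wrong domain. Manoharan [17] showed that this *contamination* is concentrated on particular domains and survives a change of encoder or reranker. The C3R layer of [17] controls it per domain without knowing the domain of the incoming query. It does, however, require a chosen taxonomy, labeled documents, a supervised probe, and two labeled calibration splits. That paper leaves open the case in which labels are hidden altogether or the boundaries between domains are contested.

This case poses two obstacles. First, a retriever that cannot tell which taxonomy matters must respect all plausible ones. One auditor may divide a regulatory corpus by agency, another by subject, and a third by jurisdiction. Second, good embeddings are not enough. Nearest-neighbor retrieval can be completely contaminated on a domain that a linear probe separates perfectly (Section 3).

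Calibration does not help, because without labels the loss is never observed. Clustering commits to one taxonomy. Geometric constructions that respect all halfspaces [7] converge at rate $n^{-1/d}$, which gives almost nothing at the dimension $d$ of a text embedding.

**Contributions.** We call a rule *label-blind* if it uses no domain label at any stage.

1. **A per-domain guarantee for a label-blind rule (Section 4).** Under exchangeability, one rule competes with every noise-tolerant router for every taxonomy, with no finite-sample slack (Theorem 1). For domains separated by a gap, a second bound holds under arbitrary query traffic and uses a quantity observable from unlabeled queries (Theorem 2).

2. **A layer over a frozen encoder (Section 5).** The rule is a softmax with static document biases and an abstention slot. Suppose any label-blind rule achieves the guarantee of Theorem 1 at a quarter of the noise variance. On every exchangeable distribution where that rule abstains with probability $a$, ours abstains with probability at most $2a^{1/4}$ (Theorem 3).

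3. **The corpus size that replaces labels (Section 6).** For domains separated by a gap $\Delta$, the minimax mass of failed queries in one domain is of order $n^{-\Delta^2}$ (Theorems 4 and 5). The upper bound holds for every $\Delta$ and does not require knowing it. The matching lower bound is for integer $1/\Delta^2\ge2$.

**Results preview.** For these gaps, the worst case for a domain of share $p$ is governed by the single quantity $pn^{\Delta^2}$. When it is large, the domain is served almost perfectly with no labels. When it is small, every label-blind rule fails on a fixed fraction of the queries of some such domain, even if the rule knows the distribution of the embeddings.

The results have limits. Apart from Theorem 2, they require documents to be indexed by query-style embeddings. The numerical value of each bound depends on how separable the hidden domain is, and this cannot be checked without labels. The worst-case corpus size is very large for small gaps. The paper is theoretical and reports no experiments.

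## 2 Related Work

**Risk control with groups.** Conformal risk control [4] has non-monotone [3] and group-conditional [2] extensions. Hou and Zhang [10] control group disparities when the group is unavailable at prediction time, and C3R [17] does so for retrieval contamination. All of these calibrate on labeled data. From conformal prediction [23] we take the device of treating the test point as one more member of the sample.

**Hubness and balancing.** In high dimension, a few points can become the neighbors of many others [19], and a tight class can capture the neighbors of a diffuse one [9]. Pan et al. [18] counter this by Sinkhorn scaling [21] of retrieval scores and report empirical gains. Subedi et al. [22] discover retrieval scopes by clustering and find the granularity hard to choose. On the theoretical side, doubly stochastic Gaussian kernels are robust to heteroskedastic noise [13] and approximate a Langevin diffusion at low temperature [1]. The idea of balancing is therefore not ours. We add sampling and abstention, and prove a per-domain guarantee for the result.

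**Label-blind geometry.** Cover and Hart [8] bound the asymptotic nearest-neighbor error by comparing two draws from one posterior. We use that comparison at finite $n$. Chazelle and Welzl [7] construct spanning paths that every hyperplane in $\mathbb R^d$ crosses $O(n^{1-1/d})$ times. Kalavas and Psarros [11] prove a high-dimensional analogue for balls with relative gap $\epsilon$, starting from a light-edge lemma with exponent $\Theta(\epsilon^2/\log(1/\epsilon))$. They allow many points inside the gap, whereas we charge for such points. In our setting the quantity that takes the place of $d$ is exactly $1/\Delta^2$. The rule attaining it uses the nonparametric maximum-likelihood mixture [12] and its optimality condition [15].

## 3 Problem Setup

**Keys and contamination.** Item $0$ is the query and items $1,\dots,n$ are the documents, with $n\ge1$. Together they form the *pool*, of size $N=n+1$. Item $i$ has a key $x_i\in\mathbb R^d$ produced by a frozen encoder. A taxonomy assigns it a domain $y_i$. The share of domain $c$ is $p_c=\mathbb P(y_0=c)$, assumed positive.

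A rule returns a list of at most $K$ distinct documents. As in [17], CSCR is the fraction of listed documents with $y_j\ne y_0$, and it is zero for an empty list. Define

$$
\mathrm{Con}_c=\mathbb E[\mathrm{CSCR}\mid y_0=c],\qquad
\mathrm{Miss}_c=\mathrm{Con}_c+\mathbb P(\text{empty list}\mid y_0=c).
$$

A rule cannot make $\mathrm{Miss}_c$ small by abstaining.

**The label-blind constraint.** A label-blind rule is a measurable function of the keys and of independent randomness. It is not told the number of domains.

**Separated domains.** Suppose all keys have norm at most one. Given a unit vector $w$, a threshold $b\ge0$ and a gap $\Delta\in(0,1]$, call an item *regular* for domain $c$ if

$$
y=c\ \text{ and }\ \langle w,x\rangle\ge b+\Delta,\qquad\text{or}\qquad y\ne c\ \text{ and }\ \langle w,x\rangle\le b .
$$

The domain is *$(\Delta,\eta)$-separated* if, for some fixed $w$ and $b$, each item is regular with probability at least $1-\eta$. When $\eta=0$ we say *$\Delta$-separated*.

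**Separation does not protect top-$K$ retrieval.** Assign each item to one of two domains by a fair coin. Domain 1 has key $e$. An item of domain 2 has key $\frac12e+\frac13e'+\frac{\sqrt{23}}6e''$, where the three vectors are orthonormal and $e''$ is a coordinate private to the item, allotted by a random permutation. Both domains are $\frac13$-separated.

A domain-2 query has similarity $13/36$ to its own domain and $1/2$ to the other. As $n\to\infty$, top-$K$ contamination therefore tends to $1$ on domain 2 and to $0$ on domain 1. Softmax sampling at any temperature has contamination at least $1/2$ on domain 2. This is an extreme form of the asymmetry measured in [17].

## 4 Risk Control for a Hidden Taxonomy

Fix a temperature $\varepsilon>0$ and let $\kappa(x,x')=\exp(-\|x-x'\|^2/2\varepsilon)$.

**The balanced rule.** Let $f_1,\dots,f_n>0$ solve

$$
f_j\sum_{l=1}^n\kappa(x_j,x_l)f_l=1\qquad(1\le j\le n).\tag{1}
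$$

The solution exists and is unique, since (1) is the first-order condition of the strictly convex, coercive function $\frac12\sum_{j,l}f_jf_l\kappa(x_j,x_l)-\sum_j\ln f_j$. The term $l=j$ shows that $f_j\le1$. For a query with key $x$, the balanced rule gives document $j$ the expected share of the list

$$
A_j(x)=\frac{f_j\kappa(x,x_j)}{2+s(x)},\qquad s(x)=\sum_{l=1}^nf_l\kappa(x,x_l),\tag{2}
$$

and abstains with probability $2/(2+s(x))$. Section 5 turns these shares into a list.

**Assumption 1 (Exchangeability).** The pairs $(x_0,y_0),\dots,(x_n,y_n)$ are exchangeable.

This models an index whose keys are query-style text, such as headings or logged queries attached to their documents. When items are independent, $\mathrm{Con}_c$ and $\mathrm{Miss}_c$ do not depend on the domain mix of the queries. That mix may then differ from the corpus mix, with shares and impurities computed under the latter.

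**Theorem 1 (Label-blind per-domain guarantee).** *Let $Z\sim\mathcal N(0,\varepsilon I_d)$ be independent of the pool. Under Assumption 1, for every domain $c$ and measurable $\psi:\mathbb R^d\to\mathbb R$, the balanced rule satisfies*

$$
p_c\,\mathrm{Con}_c\le\mathbb E\big(\mathbf 1\{y_0=c\}-\psi(x_0+Z)\big)^2.\tag{3}
$$

*In particular, let $\hat g=\hat g(x_0+Z)$ be any router, with misrouting rate $\rho_c=\mathbb P(\hat g\ne c\mid y_0=c)$ and impurity $\pi_c=\mathbb P(y_0\ne c\mid\hat g=c)$. Put $\pi_c=1$ if $\mathbb P(\hat g=c)=0$. Then*

$$
\mathrm{Con}_c\le1-(1-\rho_c)(1-\pi_c).\tag{4}
$$

The rule depends on neither the taxonomy nor the router, so each domain may be compared with the router that suits it best. The noise $Z$ appears only in the comparison and is never added to a query.

**Intuition.** Balance the whole pool and draw a query–document pair from the resulting matrix. Given the noisy sum of their keys, the two items are independent draws from one posterior. Contamination equals the posterior variance of the domain indicator. Revealing the document leaves the query's posterior unchanged, but it lets an observer subtract the document's key and obtain a noisy copy of the query. The posterior variance is therefore at most the error of any predictor reading that copy. Appendix A gives the proof.

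**Why the noise is tolerable.** Although $\|Z\|\approx\sqrt{\varepsilon d}$, a linear probe sees only one coordinate of $Z$. Suppose a logistic probe with weight vector $v$ has mean squared error $B_c$ for $\mathbf 1\{y_0=c\}$ on clean keys. The sigmoid is $\frac14$-Lipschitz, so (3) gives

$$
p_c\,\mathrm{Con}_c\le\big(\sqrt{B_c}+\tfrac14\sqrt\varepsilon\,\|v\|\big)^2 .
$$

**Simultaneity and query shift.** Theorem 1 averages over the corpus. The next bound holds for a fixed corpus, allows any query distribution, and covers taxonomies chosen after the corpus is seen.

**Theorem 2 (Certificate from unlabeled traffic).** *Fix the corpus and a query distribution. For independent query keys $q,q'$, put*

$$
\Lambda^2=n\,\mathbb E\,\frac{\kappa(q,q')}{(2+s(q))(2+s(q'))}.
$$

*Let $c$ be any domain of any taxonomy such that a slab of width $\Delta$ separates its queries from all documents outside it. Then the balanced rule on this corpus satisfies*

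$$
\mathrm{Con}_c\le\Lambda\,e^{-\Delta^2/2\varepsilon}/p_c .
$$

*If the document keys are drawn i.i.d. from the query distribution, then $\mathbb E\Lambda^2\le1$. In that case, with probability at least $1-\gamma$, the bound holds for all such domains with $\Lambda$ replaced by $\gamma^{-1/2}$.*

The quantity $\Lambda^2$ is the mean of a bounded function of two unlabeled queries, so it can be estimated from a query log.

**Corollary 1 (Budget inversion).** *Under Assumption 1, every $\Delta$-separated domain has $\mathrm{Con}_c\le p_c^{-1/2}e^{-\Delta^2/2\varepsilon}$. Hence, for $p,\alpha\in(0,1)$, the temperature $\varepsilon=\Delta^2/\ln(1/(p\alpha^2))$ gives $\mathrm{Con}_c\le\alpha$ on every such domain of share at least $p$.*

Both statements are proved in Appendix B.

## 5 The Balanced Control Layer

For unit-norm keys, (2) is a softmax at temperature $\varepsilon$. Document $j$ has score $\langle x,x_j\rangle+\varepsilon\ln f_j$, and the abstention slot has constant score $1+\varepsilon\ln2$.

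**From shares to lists.** Given shares $A_j\ge0$ with total $A\le1$, return the empty list with probability $1-A$. Otherwise set $K'=\min\{K,\lfloor A/\max_jA_j\rfloor\}$. Draw $K'$ distinct documents with inclusion probabilities $K'A_j/A$ by systematic sampling [16]. Document $j$ then occupies an expected fraction $A_j$ of the list. For the balanced rule, $A/\max_jA_j\ge s(x)$, so a nonempty list has full length whenever $s(x)\ge K$.

**Why the biases can stay fixed.** The analysis uses the weights $h_0,\dots,h_n\in(0,1]$ that solve (1) for the whole pool. They define the symmetric doubly stochastic matrix

$$
P_{ij}=h_ih_j\kappa(x_i,x_j).
$$

Let $A_{ij}$ be the share that the deployed rule gives item $j$ when item $i$ is the query and the others form the corpus. Let $a_i$ be the corresponding abstention probability. The constant $2$ in (2) pays for leaving the query out of the balancing. The proof is a leave-one-out stability argument in the manner of [6].

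**Lemma 1 (The deployed rule is dominated by the pool matrix).** *For every pool and all $j\ne i$, we have $A_{ij}\le P_{ij}$ and $a_i\le2h_i$.*

*Proof.* Take $i=0$ and write $s=s(x_0)$. Let $\Phi$ be a unit-norm feature map with $\langle\Phi(x),\Phi(x')\rangle=\kappa(x,x')$. Put

$$
D=\sum_{j\ge0}h_j\Phi(x_j)-\sum_{j\ge1}f_j\Phi(x_j),\qquad r_j=f_j/h_j .
$$

The balancing equations give $\langle D,\Phi(x_j)\rangle=1/h_j-1/f_j$ for $j\ge1$, and $\delta:=\langle D,\Phi(x_0)\rangle=1/h_0-s$. Therefore

$$
\delta^2\le\|D\|^2=h_0\delta-\sum_{j\ge1}\frac{(r_j-1)^2}{r_j}.\tag{5}
$$

It follows that $0\le\delta\le h_0\le1$ and $(r_j-1)^2/r_j\le h_0\delta-\delta^2\le h_0^2/4$. The latter forces $r_j\le2$, and then $r_j\le1+h_0\sqrt{r_j}/2\le1+h_0$. Thus

$$
r_j/h_0\le1/h_0+1=s+\delta+1\le s+2 .
$$

Hence $P_{0j}=f_j\kappa(x_0,x_j)\,h_0/r_j\ge A_{0j}$. Finally, $1/h_0\le s+2$ gives $a_0\le2h_0$. ∎

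**Abstention is close to unavoidable.** Bound (4) covers queries whose domain is absent from the corpus, so any rule that satisfies it must sometimes abstain.

**Theorem 3 (Abstention on every distribution).** *Fix $n$ and $d$. Suppose a label-blind rule satisfies (4) with $Z\sim\mathcal N(0,\frac\varepsilon4I_d)$, for every law obeying Assumption 1 and every router. If it abstains with probability $a$ under some exchangeable law of the keys, then the balanced rule at temperature $\varepsilon$ abstains with probability at most $2a^{1/4}$ under that law.*

The proof is in Appendix B.

> **Algorithm 1: Balanced indexing and serving**
>
> *Index (offline).* Solve (1) and store the weight $f_j$ with each document.
>
> *Serve (per query $x$).* Compute $s(x)$. Abstain with probability $2/(2+s(x))$. Otherwise sample a list as above, with shares proportional to $f_j\kappa(x,x_j)$.

## 6 The Corpus Size That Replaces Labels

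We now count abstention as failure and ask how small $\mathrm{Miss}_c$ can be. The optimal rate is attained by a second rule.

**The mixture rule.** Choose a probability measure $G$ on $\mathbb R^d$ to maximize $\sum_{i=0}^n\ln g_i$, where $g_i=\int\kappa(x_i,z)^2\,dG(z)$. This is the maximum-likelihood Gaussian location mixture for the pool [12]. Fix a measurable, finitely supported choice that depends only on the unordered pool. Put

$$
\theta_i(z)=\frac{\kappa(x_i,z)^2}{Ng_i},\qquad Q_{ij}=N\int\theta_i\theta_j\,dG.\tag{6}
$$

The matrix $Q$ is doubly stochastic (Appendix C). The rule gives document $j$ the share $Q_{0j}$ and abstains with probability $Q_{00}$. Like the mismatch score of [17], $Q_{0j}$ measures the overlap of two posteriors. Here they are posteriors over fitted mixture components.

**Theorem 4 (Upper bounds).** *Take $\varepsilon=1/\ln N$. Under Assumption 1, in every dimension, every $(\Delta,\eta)$-separated domain satisfies*

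$$
\mathrm{Miss}_c\le\frac{11N^{-\Delta^2}+2\eta}{p_c}\quad\text{for the mixture rule},\tag{7}
$$

$$
\mathrm{Miss}_c\le\frac{3}{\sqrt{p_cN^{\Delta^2}}}+\frac\eta{p_c}\quad\text{for the balanced rule}.\tag{8}
$$

Neither rule is given $\Delta$, $\eta$ or $p_c$. The idea behind (7) is that a fitted component cannot place much weight on both sides of a nearly empty gap. If it did, moving its center toward one side would increase the likelihood. Appendix C gives the proof.

**Theorem 5 (Lower bounds).** *Let $k\ge2$ be an integer and $\Delta=k^{-1/2}$. The following hold for every $n$ and every label-blind rule, even one that knows the distribution of the keys.*

*(a) For each integer $m\ge2$, there is an i.i.d. law with keys in $\mathbb R^{km}$ and $m$ domains, each $\Delta$-separated and of share $1/m$, such that some domain has $\mathrm{Miss}_c\ge\Delta^2(1-nm^{-k})$.*

*(b) In a dimension depending on $n$ and $k$, there is an i.i.d. law with a $\Delta$-separated domain of share at least $1/3$ for which $\mathrm{Miss}_c\ge\frac{\Delta^2}{36}n^{-\Delta^2/(1-\Delta^2)}$.*

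*Proof.* We use a grid, the classical hard example for crossing numbers, with one-hot coordinates.

(a) Draw $(t_1,\dots,t_k)$ uniformly from $[m]^k$ and set $x=k^{-1/2}\sum_le_{l,t_l}$, where the $e_{l,t}$ are orthonormal. Taxonomy $l$ labels an item by $t_l$. Its domain $t$ is $\Delta$-separated, with $w=e_{l,t}$ and $b=0$.

With probability at least $1-nm^{-k}$, no document has the query's key. On this event every document is wrong under at least one taxonomy, and an empty list fails under all of them. The realized misses under the $k$ taxonomies therefore sum to at least one. The rule's output does not depend on the taxonomy, so averaging over $l$ and $t$ proves the claim.

(b) Take $m=\lceil(2n)^{1/(k-1)}\rceil\le3n^{1/(k-1)}$ and a further orthonormal vector $e_0$. With probability $1/3$ each, the key is $e_0$, is $-e_0$, or is a uniform grid point $(k-1)^{-1/2}\sum_{l<k}e_{l,t_l}$. For each sign and each pair $(l,t)$, form a domain from the point $\pm e_0$ and the grid points with $t_l=t$. It is $\Delta$-separated, with $w=\pm\Delta e_0+\sqrt{1-\Delta^2}\,e_{l,t}$ and $b=0$.

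With probability at least $1/6$, the query is a grid point whose key no document shares. Every document then lies outside at least one of the domains containing the query. So $p_c\mathrm{Miss}_c$, summed over these $2(k-1)m$ domains, is at least $1/6$. One of them has $\mathrm{Miss}_c\ge n^{-1/(k-1)}/(36(k-1))$, which implies the claim. ∎

**Corollary 2 (The contamination law).** *Let $1/\Delta^2\ge2$ be an integer. Take the infimum below over label-blind rules. Take the supremum over dimensions, laws obeying Assumption 1, and $\Delta$-separated domains. Then*

$$
\frac{\Delta^2}{6}\,n^{-\Delta^2}\ \le\ \inf\ \sup\ p_c\,\mathrm{Miss}_c\ \le\ 11\,n^{-\Delta^2}.
$$

*For $0<p\le\frac12$ and $0<\alpha\le\Delta^2/2$, let $n^\star$ be the least corpus size at which some label-blind rule has $\mathrm{Miss}_c\le\alpha$ on all such domains of share at least $p$. Then*

$$
\tfrac12(2p)^{-1/\Delta^2}\le n^\star\le\big(11/(\alpha p)\big)^{1/\Delta^2}.
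$$

*The balanced rule meets this budget once $n\ge(9/(\alpha^2p))^{1/\Delta^2}$.*

*Proof.* The upper bounds follow from (7) and (8). For the first lower bound, apply Theorem 5(a) with $m=\lceil(2n)^{\Delta^2}\rceil\le3n^{\Delta^2}$. For the second, take $m=\lfloor1/p\rfloor\ge1/(2p)$. If $n<m^k/2$, then some domain has $\mathrm{Miss}_c>\Delta^2/2$. ∎

For example, take $\Delta=1/3$ and domains of share $0.1$. With at most $5\times10^8$ documents, every label-blind rule fails at rate at least $1/18$ on some such domain. Theorem 5(b) shows that the slow rate is not caused by small domains. Restricting to shares of at least $1/3$ can improve the exponent by at most a factor $1/(1-\Delta^2)$.

## 7 Conclusion

Per-domain contamination can be controlled without choosing a taxonomy. Under exchangeability, static biases and an abstention slot give a bound in terms of the two router errors used by C3R, for a noise-tolerant router that is never trained. The cost appears as abstention. For separated domains with integer $1/\Delta^2$, keeping both contamination and abstention small takes order $p^{-1/\Delta^2}$ documents in the worst case.

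**Scope and limitations.** The rules sample their lists, and we do not claim that they improve recall. The balanced rule needs an offline scaling of an $n\times n$ matrix and a kernel sum for each query. The mixture rule refits a high-dimensional mixture for each query, and we give no efficient algorithm for it. A downstream reranker may reorder a list freely. If it keeps only a fraction $\beta$ of the list, contamination can grow by a factor $1/\beta$. If query and document keys lie far apart, Theorem 2 still applies, but the rule may nearly always abstain.

**Future work.** It remains open whether a rule as cheap as (2) attains the rate (7). The exact exponent for non-integer $1/\Delta^2$ is also open, as is the number of labels needed to shrink the corpus size in Corollary 2 substantially.

## Ethical Considerations

A label-blind rule preserves every sufficiently decodable attribute. These may include attributes that a deployer would prefer to mix, such as dialect or political viewpoint. Agreement of domain also does not establish that a document is correct or appropriate. This work uses no data.

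## References

1. M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal. Iterated Schrödinger bridge approximation to Wasserstein gradient flows. arXiv:2406.10823, 2024.
2. T. Aldirawi, W. Guo. Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472, 2026.
3. A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
4. A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. *ICLR*, 2024.
5. E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58, 1992.
6. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
7. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
8. T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory* 13, 1967.
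9. P. Hall, J. S. Marron, A. Neeman. Geometric representation of high dimension, low sample size data. *JRSS B* 67, 2005.
10. X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.
11. A. Kalavas, I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.
12. J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 1956.
13. B. Landa, R. R. Coifman, Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.* 3, 2021.
14. C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
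15. B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.
16. W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.
17. J. Manoharan. Certified domain consistency for multi-domain retrieval: label-free per-domain contamination control with conformal risk guarantees. arXiv:2607.14157, 2026.
18. Z. Pan, H. Wang, F. Wu, P. Zhang, J. Bu. Hubness reduction with dual bank Sinkhorn normalization for cross-modal retrieval. *ACM Multimedia*, 2025.
19. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.
20. K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE* 86, 1998.
21. R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35, 1964.
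22. N. Subedi, A. Abdelaty, S. V. Sheshappanavar. When more documents hurt RAG: measuring and reducing vector search dilution with domain-scoped retrieval. arXiv:2606.11350, 2026.
23. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## Appendix A. Proof of the Label-Blind Per-Domain Guarantee

Let $S=\{i:y_i=c\}$. Both of our rules treat the documents symmetrically. For either rule, Assumption 1 therefore gives

$$
p_c\mathrm{Con}_c=\frac1N\,\mathbb E\sum_{i\in S,\,j\notin S}A_{ij},\qquad
p_c\mathrm{Miss}_c=\frac1N\,\mathbb E\sum_{i\in S}\Big(a_i+\sum_{j\notin S}A_{ij}\Big).\tag{9}
$$

**A common posterior.** Fix the pool. Draw $(I,J)$ with probabilities $P_{ij}/N$, so that $I$ is uniform. Draw $Z$ independently and put $W=x_I+x_J+Z$. The parallelogram law gives

$$
\|x_i-x_j\|^2+\|u-x_i-x_j\|^2=2\|x_i-u/2\|^2+2\|x_j-u/2\|^2 .
$$

The joint density of $(I,J,W)$ at $(i,j,u)$ is thus proportional to

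$$
h_ie^{-\|x_i-u/2\|^2/\varepsilon}\cdot h_je^{-\|x_j-u/2\|^2/\varepsilon}.
$$

So $I$ and $J$ are independent and identically distributed given $W$. This is the Markov property of a Schrödinger bridge at its midpoint [14].

**Comparison with a predictor.** Let $\omega=\mathbb P(I\in S\mid W)$. By conditional independence, also $\omega=\mathbb P(I\in S\mid W,J)$. Hence

$$
\frac1N\sum_{i\in S,\,j\notin S}P_{ij}=\mathbb E\,\omega(1-\omega)=\mathbb E\big(\mathbf 1\{I\in S\}-\omega\big)^2\le\mathbb E\big(\mathbf 1\{I\in S\}-\psi(x_I+Z)\big)^2 .
$$

The inequality holds because $x_I+Z=W-x_J$ is a function of $(W,J)$, and conditional expectation minimizes squared error. Average over the pool and apply Lemma 1, (9) and Assumption 1. This proves (3).

For (4), take $\psi=(1-\pi_c)\mathbf 1\{\hat g=c\}$. Since $(1-\pi_c)\mathbb P(\hat g=c)=p_c(1-\rho_c)$, the right side of (3) equals $p_c-p_c(1-\rho_c)(1-\pi_c)$. ∎

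## Appendix B. Proofs for Separation and Abstention

For a finite nonnegative measure $\mu$, write $\|\mu\|_\kappa^2=\iint\kappa\,d\mu\,d\mu$. The next estimate is of Davies–Gaffney type [5].

**Lemma 2.** *If $\mu$ is supported on $\{\langle w,x\rangle\ge b+\Delta\}$ and $\nu$ on $\{\langle w,x\rangle\le b\}$, where $\|w\|=1$ and $b\in\mathbb R$, then*

$$
\iint\kappa\,d\mu\,d\nu\le e^{-\Delta^2/2\varepsilon}\|\mu\|_\kappa\|\nu\|_\kappa .
$$

*Proof.* For $x$ and $x'$ in the respective supports, $\|x-x'\|^2\ge\|x-\Delta w-x'\|^2+\Delta^2$. So $\kappa(x,x')\le e^{-\Delta^2/2\varepsilon}\kappa(x-\Delta w,x')$. Apply Cauchy–Schwarz in feature space, noting that translation preserves $\|\mu\|_\kappa$. ∎

**Proof of Corollary 1.** Let $S_0$ and $T_0$ be the regular items inside and outside $S$. Apply Lemma 2 to the weights $h_i$ on these two sets. The squared norms are sums of entries of $P$, at most $|S|$ and $N$ respectively. Thus

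$$
\sum_{i\in S_0,\,j\in T_0}P_{ij}\le\sqrt{|S|N}\,e^{-\Delta^2/2\varepsilon}.\tag{10}
$$

When $\eta=0$, all items are regular almost surely. Combine Lemma 1, (9) and $\mathbb E\sqrt{|S|/N}\le\sqrt{p_c}$. ∎

**Proof of Theorem 2.** Let $\mu(dx)=\mathbb P(x_0\in dx,\,y_0=c)/(2+s(x))$, and let $\nu$ put mass $f_j$ at each document outside $c$. Then $p_c\mathrm{Con}_c=\iint\kappa\,d\mu\,d\nu$. Since $\kappa\ge0$, we have $\|\mu\|_\kappa^2\le\Lambda^2/n$, and (1) gives $\|\nu\|_\kappa^2\le n$. Lemma 2 proves the first claim.

For the second, balance the $n+2$ points consisting of the corpus, $q$ and $q'$. Call the weights $h$ and the matrix $P'$. Define $D$ as in Lemma 1, now with two added points. The computation in (5) gives

$$
\|D\|^2\le h_q\langle D,\Phi(q)\rangle+h_{q'}\langle D,\Phi(q')\rangle\le2\|D\| .
$$

Hence $1/h_q=s(q)+\langle D,\Phi(q)\rangle\le s(q)+2$, and likewise for $q'$. The ratio in the definition of $\Lambda^2$ is therefore at most $P'_{qq'}$. Row $q$ of $P'$ sums to one and its $n+1$ off-diagonal entries are exchangeable, so $\mathbb E\Lambda^2\le n/(n+1)$. Markov's inequality finishes the proof. ∎

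**Proof of Theorem 3.** Fix a pool. Let $v_i$ be the square root of the density of $\mathcal N(x_i,\frac\varepsilon4I_d)$, so that $\int v_iv_j=\kappa(x_i,x_j)$. Put $M=\int\max_iv_i^2$. Since $\int(\sum_ih_iv_i)^2=\sum_{i,j}P_{ij}=N$, Cauchy–Schwarz gives

$$
\sum_ih_i=\int\sum_ih_iv_i^2\le\int\Big(\max_iv_i\Big)\sum_ih_iv_i\le\sqrt{MN}.
$$

By Lemma 1, on a uniformly random ordering of this pool the balanced rule abstains with probability at most $2\sqrt{M/N}$.

Now make each item its own domain. The random ordering satisfies Assumption 1. Take the router that outputs an index maximizing $v_i$, with decision regions $V_i$. Put $t_i=\int_{V_i}v_i^2$ and $\ell_i=\sum_j\int_{V_i}v_j^2$. Then $\sum_it_i=M$, $\sum_i\ell_i=N$, and $(1-\rho_i)(1-\pi_i)=t_i^2/\ell_i$, with $0/0=0$.

Every nonempty list is fully contaminated under this taxonomy. So (4) forces the competing rule to abstain on query $i$ with probability at least $t_i^2/\ell_i$. By Cauchy–Schwarz, its average abstention on this pool is at least $(M/N)^2$. This proves the claim for one randomly ordered pool. Every exchangeable law is a mixture of these, and Jensen's inequality extends the bound. ∎

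## Appendix C. Proof of the Upper Bounds on Failure

We prove Theorem 4, so $e^{1/\varepsilon}=N$. Keep $S_0$ and $T_0$ as above, and let $U$ be the set of irregular items. Then $\mathbb E|U|\le\eta N$.

**A common decomposition.** Let $R=P$ for the balanced rule and $R=Q$ for the mixture rule. In both cases $A_{ij}\le R_{ij}$ and $R$ is doubly stochastic. An irregular item in $S$ contributes at most one miss as a query. An irregular item outside $S$ receives total share at most one as a document. Hence

$$
\sum_{i\in S}\Big(a_i+\sum_{j\notin S}A_{ij}\Big)\le|U|+\sum_{i\in S_0}a_i+\sum_{i\in S_0,\,j\in T_0}R_{ij}.\tag{11}
$$

For $i\in S_0$, the conditions $\|x_i\|\le1$ and $b\ge0$ give $\|x_i-\Delta w\|^2\le1-\Delta^2$. Equivalently,

$$
\kappa(x_i,\Delta w)^2\ge N^{\Delta^2-1}.\tag{12}
$$

**The balanced rule.** Put $t_i=h_i\kappa(x_i,\Delta w)$. Since $P$ has operator norm one,

$$
\|t\|^2=\Big\langle\sum_it_ih_i\Phi(x_i),\,\Phi(\Delta w)\Big\rangle\le\sqrt{t^\top Pt}\le\|t\| .
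$$

So $\|t\|\le1$, and (12) yields $\sum_{S_0}h_i^2\le N^{1-\Delta^2}$. Lemma 1 and Cauchy–Schwarz give $\sum_{S_0}a_i\le2\sqrt{|S|N^{1-\Delta^2}}$. By (10), the last term of (11) is at most $\sqrt{|S|N^{1-\Delta^2}}$. Taking expectations in (9) proves (8).

**The mixture rule: optimality.** Projecting $z$ onto the convex hull of the pool does not decrease any $\kappa(x_i,z)$. Compactness and Carathéodory's theorem therefore give a finitely supported maximizer $G$. Differentiating the objective toward a point mass at $z$ gives the condition of [15]:

$$
\sum_i\theta_i(z)\le1\qquad\text{for all }z\in\mathbb R^d.\tag{13}
$$

Since $\int\theta_i\,dG=1/N$ for every $i$, equality holds in (13) at each atom of $G$. These two facts show that $Q$ is doubly stochastic.

**The mixture rule: abstention.** We have $\theta_i\le1/(Ng_i)$, so $Q_{ii}\le1/(Ng_i)$. Evaluate (13) at $z=\Delta w$ and use (12) to obtain

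$$
\sum_{i\in S_0}Q_{ii}\le N^{1-\Delta^2}.\tag{14}
$$

**The mixture rule: crossing the gap.** Fix an atom $z$. Let $\sigma$, $\tau$ and $u$ be the sums of $\theta_i(z)$ over $S_0$, $T_0$ and $U$, so that $\sigma+\tau+u=1$. We claim that

$$
\sigma\tau\le10N^{-\Delta^2}+u.\tag{15}
$$

Infinitesimal moves of $z$ in (13) give the covariance condition familiar from deterministic annealing [20]. We use finite moves. Let

$$
\xi=(b+\Delta-\langle w,z\rangle)_+,\qquad\zeta=(\langle w,z\rangle-b)_+,
$$

so that $\xi+\zeta\ge\Delta$. For $i\in S_0$ we have $\|x_i-z-\xi w\|^2\le\|x_i-z\|^2-\xi^2$. Condition (13) at $z+\xi w$ therefore gives $\sigma\le N^{-\xi^2}$. Likewise, (13) at $z-\zeta w$ gives $\tau\le N^{-\zeta^2}$.

If $\min(\sigma,\tau)\le u$, then (15) is immediate. Otherwise, by symmetry, suppose $u<\sigma\le\tau$. Then $\tau\ge\max(1-2\sigma,1/3)$, which implies $\ln(1/\tau)\le3\sigma\ln3$. For $\sigma\le1/3$ this follows from convexity of $-\ln(1-2\sigma)$, and for $\sigma>1/3$ it follows from $\tau\ge1/3$. As $\sigma\ln(1/\sigma)\le1/e$, we get

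$$
\ln(1/\sigma)\ln(1/\tau)\le\frac{3\ln3}e<\frac54 .
$$

Consequently,

$$
\Delta^2\ln N\le\Big(\sqrt{\ln(1/\sigma)}+\sqrt{\ln(1/\tau)}\Big)^2\le\ln\frac1{\sigma\tau}+\sqrt5 .
$$

Since $e^{\sqrt5}<10$, this proves (15).

Finally, integrate (15) against $N\,dG$ and use $N\int u\,dG=|U|$:

$$
\sum_{i\in S_0,\,j\in T_0}Q_{ij}\le10N^{1-\Delta^2}+|U| .
$$

With (14), the right side of (11) is at most $11N^{1-\Delta^2}+2|U|$. Taking expectations in (9) proves (7). ∎

**Remark (negative thresholds).** The condition $b\ge0$ is used only in (12). For arbitrary $b$, replace the center $\Delta w$ by the origin and take $\varepsilon=(1+\Delta^2)/\ln N$. The same proof gives (7) and (8) with exponent $\Delta^2/(1+\Delta^2)$ in place of $\Delta^2$.
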